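# Online Control with Spare Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online control of a linear dynamical system with $S$ sensors, of which the controller may read only $k+r$ per round. The benchmark is the best linear controller in hindsight that uses $k$ sensors. We determine how many *spare* sensors $r$ are needed for $\sqrt n$ regret over $n$ rounds of adversarial disturbances. For quadratic costs the answer is one, for every $k$. For convex polynomial costs of degree $2q$ it is $q$ (when $k\ge 2q-1$), and for convex Lipschitz costs it is $k$. In each case the minimax regret is $\tilde\Theta(\sqrt n)$ at or above the threshold and $\tilde\Theta(n^{2/3})$ below it. For quadratic costs, our algorithm has regret $\tilde O(S^{3/2}\sqrt n)$ and never sees the cost it pays. If the sensors are unbiased and jointly determine the state, the same bound holds for costs on the *unobserved state*, with no knowledge of the noise statistics. The main idea is that a sensor read for exploration can also improve the current input, and the resulting saving cancels the variance of exploring.

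## 1 Introduction

A linear dynamical system with several sensors has a state $x_t$, an input $u_t$, and measurements $y_t^{(s)}$ related by

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y^{(s)}_t=C^{(s)}x_t+v^{(s)}_t,\quad s\in[S].\tag{LDS}$$

When the noise is Gaussian with known covariance and the costs are quadratic, choosing a few sensors and a controller for them is an offline design problem [TCPJ20]. Online control drops these assumptions. It allows arbitrary disturbances and costs, and measures a controller by its regret against the best fixed policy in hindsight [ABHKS19; SSH20].

Faw and Maguluri [FM26] brought sensor selection into this framework, motivated by devices that lack the power or bandwidth to use all of their sensors. They obtain regret $O(\mathrm{polylog}(S)\sqrt n)$ against the best single-sensor controller. In their result, however, only the benchmark obeys the sensing constraint. The algorithm reads all $S$ sensors in every round.

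We impose the constraint on the algorithm. If the target controller uses $k$ sensors, how many must one read in order to learn it at the $\sqrt n$ rate? The difficulty is that a controller needs the recent history of its sensors, so changing the sensor set is expensive. With $2k$ sensors one can run one set while evaluating another. With fewer, a disjoint competing set can never be evaluated without interrupting the current one.

### 1.1 Our Results

**The threshold number of spare sensors.** The answer depends on the algebraic form of the cost.

**Theorem 1.1** (Informal statement of Theorems 4.1, 4.3, 4.5 and Proposition 4.4). *Suppose the algorithm reads $k+r$ sensors per round and is told the penalized output after acting. The minimax regret against $k$-sensor linear controllers is $\tilde\Theta(\sqrt n)$ if $r\ge r^*$ and $\tilde\Theta(n^{2/3})$ if $0\le r<r^*$, where:*

| Costs | $r^*$ |
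|---|---|
| convex quadratic | $1$ |
| convex polynomials of degree at most $2q$, with $k\ge 2q-1$ | $q$ |
| convex Lipschitz | $k$ |

Estimating a loss of degree $2q$ one monomial at a time would take $2q$ spare sensors. The theorem says that exactly half as many are needed. The $n^{2/3}$ lower bounds hold with noiseless sensors and a single cost function known in advance.

**Quadratic costs on the unobserved state.** For quadratic costs the algorithm needs no measurements beyond its $k+1$ readings.

**Theorem 1.2** (Informal statement of Corollary 4.2). *Suppose the sensors jointly determine the state and their noise is centered and independent over time. Reading $k+1$ sensors per round, one can achieve regret $\tilde O(S^{3/2}\sqrt n)$ on quadratic state costs, even with adversarial process noise.*

The state-cost bound of [FM26] reads every sensor and requires IID noise with known covariances. In exchange, it does not need the sensors to determine the state, and it is polylogarithmic in $S$. Under a budget some polynomial dependence on $S$ is unavoidable, since finding one useful sensor among silent ones takes order $S/(k+r)$ rounds.

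**Algorithm.** We hold a $k$-sensor policy fixed for about $\sqrt n$ rounds while the spare sensor measures the gradient of its cost. With so few policy updates, a standard analysis gives regret far above $\sqrt n$. We therefore also use the spare sensor to correct the input along the measured gradient. This saves an amount proportional to the squared gradient. We then construct a loss estimator whose variance is proportional to the same quantity, and the two terms cancel.

### 1.2 Related Works

We use the disturbance response parametrization of [SSH20] and the multi-sensor model of [FM26]. The latter paper announces forthcoming work on limited feedback, which we have not seen. Xu [Xu26] reduces online control to learning with switching costs when every benchmark trajectory can be simulated, which a sensing budget prevents. Ye et al. [YZCDH26] show that online state estimation for an unknown system needs information beyond the outputs.

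The closest static problem is online sparse linear regression. Foster, Kale and Karloff [FKK16] obtain $\sqrt n$ regret with two extra features by sampling pairs of features. Cao et al. [CLLXZ26] improve that bound, and obtain $\tilde O\big(\binom Sk^{1/2}\sqrt n\big)$ with no extra feature. The static problem therefore has no $n^{2/3}$ regime. Both works see the label and change features freely in every round.

Bandits with switching costs have regret $\tilde\Theta(n^{2/3})$ [DDKP14]. Later work treats extra loss observations and feedback graphs [CZJ23; CCCEFK26]. We borrow the multi-scale random walk of [DDKP14] and their method of charging information to switches. Their bound does not apply directly, because our learner can see parts of two sensor sets at once and act on them nonlinearly.

Offsetting variance by a negative term has precedent in [SB23; Xu26], where the term comes from averaging experts. Averaging two of our experts would take $2k$ sensors. Our policy updates use the log-determinant regularizer on moment matrices, as in bandit PCA [KN19], and the barrier sampling scheme of [AHR08]. Lemma C.1 rests on the classical Hermite–Obreshkov formula.

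## 2 Problem Setting

**System model.** The system (LDS) runs for $t=1,\dots,n$. Costs are charged on the input and on the output

$$z_t=\textstyle\sum_s Y^{(s)}y^{(s)}_t,$$

which is the memoryless case of the state estimator in [FM26]. All matrices are known. The vectors $x_t,u_t,z_t,y_t^{(s)}$ have dimension at most $d$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

**Assumption 1** (Scaling). For some $\kappa\ge1$ and $\rho\in(0,1)$, we have $\|A^i\|\le\kappa\rho^i$ for all $i\ge0$. The quantities $\|B\|$, $\|C^{(s)}\|$, $\sum_s\|Y^{(s)}\|$, $|x_1|$, $|w_t|$ and $|v_t^{(s)}|$ are at most $\kappa$. An oblivious adversary chooses $x_1$, the noise and the costs.

**Sensing budget.** In round $t$ the algorithm chooses $I_t\subseteq[S]$ with $|I_t|\le k+r$ and reads $y_t^{(s)}$ for $s\in I_t$. It then chooses $u_t$, pays $c_t(z_t,u_t)$, and is told the function $c_t$. In the *monitored* model it is also told $z_t$. In the *blind* model it is not.

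**Control objective.** We consider three classes of costs.

- **(Q)** $c_t(z,u)=z^\top Q_tz+u^\top R_tu+\langle l_t,(z,u)\rangle$, with $Q_t,R_t\succeq0$ and all coefficients bounded by $\kappa$.
- **(P$_q$)** Convex polynomials of degree at most $2q$ with coefficients bounded by $\kappa$.
- **(L)** Convex $\kappa$-Lipschitz functions with $c_t(0,0)=0$.

The regret is

$$\mathrm{Regret}=\sum_{t=1}^n c_t(z_t,u_t)-\min_{\pi\in\Pi_k}\sum_{t=1}^n c_t(z^\pi_t,u^\pi_t).$$

**Comparator policy class.** Let $y_t^{\mathrm{nat},(s)}$ and $z_t^{\mathrm{nat}}$ be the signals under zero input, with $y_t^{\mathrm{nat},(s)}=0$ for $t\le0$. Whenever sensor $s$ is read, the algorithm can compute $y_t^{\mathrm{nat},(s)}=y_t^{(s)}-\sum_{i\ge1}C^{(s)}A^{i-1}Bu_{t-i}$.

**Definition 2.1** ($k$-sensor controllers). The class $\Pi_k$ consists of the policies

$$u_t=\sum_{s\in K}\sum_{j\ge0}M_j^{(s)}y^{\mathrm{nat},(s)}_{t-j},\qquad |K|\le k,\quad \|M_j^{(s)}\|\le\kappa\rho^j.$$

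By [FM26, Claim 3.4] applied to $k$ stacked sensors, $\Pi_k$ contains the $(\kappa,\rho)$-constrained linear dynamical controllers on any $k$ sensors.

The notation $\tilde O$ hides polynomials in $k,d,\kappa,1/(1-\rho)$ and $\log(nS)$. These polynomials may depend on $q$.

## 3 Online Control Algorithm with One Spare Sensor

This section treats costs (Q) in the blind model. The notation and Lemma 3.1 also apply to (P$_q$).

Let $H=\lceil \ln n/(1-\rho)\rceil$ and $h=3H+1$. For an input sequence $u$, define the truncated output

$$z_t[u]=z_t^{\mathrm{nat}}+\sum_{i=1}^HG_iu_{t-i},\qquad G_i=\sum_sY^{(s)}C^{(s)}A^{i-1}B.$$

Encode a policy by $\theta=(\theta^s)_{s\in[S]}\in\mathbb R^D$, where $\theta^s=\frac{1-\rho}{\kappa\sqrt{kd}}(M_0^{(s)},\dots,M_H^{(s)})$ and $D=\tilde O(S)$. Every policy in $\Pi_k$ maps into

$$\Theta=\{\theta:\ |\theta|\le1,\text{ and at most $k$ blocks $\theta^s$ are nonzero}\}.$$

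The input of $\theta$ is $\sum_sU_t^s\theta^s$. Here $U_t^s$ is a linear map of norm $\tilde O(1)$, determined by the readings of sensor $s$ in rounds $[t-H,t]$.

Divide time into epochs of $L$ rounds. The *interior* of an epoch omits its first and last $H$ rounds. The algorithm applies zero input outside the interiors, and also in the fewer than $L$ leftover rounds.

The *nominal* input $\bar u_t(\theta)$ equals $\sum_sU^s_t\theta^s$ in the interior and zero elsewhere. The nominal cost of epoch $e$ is

$$F_e(\theta)=\sum_{t\in\text{epoch }e}c_t\big(z_t[\bar u(\theta)],\bar u_t(\theta)\big).$$

Let $J_e$ be the same sum for the inputs actually applied. Block $s$ of $\nabla F_e(\theta)$ equals $\sum_{\tau\text{ interior}}g_\tau^s$, where

$$g_\tau^s=(U_\tau^s)^\top\Big(\nabla_uc_\tau+\sum_{i=1}^HG_i^\top\nabla_zc_{\tau+i}\Big)\tag{1}$$

and the derivatives are taken along the nominal trajectory.

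**Phase 1: Control execution.** The sensors of the current policy $\theta$ are read throughout the epoch. A *probe* is a pair $(\tau,s)$ with $\tau$ in the interior. It produces an estimate $\tilde g_\tau$ of $g^s_\tau$ by the end of round $\tau+H$. At the epoch's $j$-th probe of sensor $s$, we apply

$$u_\tau=\bar u_\tau(\theta)+U_\tau^s\xi_\tau,\qquad \xi_\tau=-\frac{T^s_{j-1}}{2\beta j},\tag{2}$$

where $T_j^s$ is the sum of the first $j$ estimates for sensor $s$. In all other rounds we apply the nominal input.

The constant $\beta\ge1$ is chosen so that:

- every estimate satisfies $|\tilde g_\tau|\le\beta$;
- adding $U^s_\tau\xi$ to one nominal input, with $|\xi|\le1$, raises the epoch's cost by at most $\langle g^s_\tau,\xi\rangle+\beta|\xi|^2$.

All signals are $\tilde O(1)$, so Taylor's theorem allows $\beta=\tilde O(1)$.

**Lemma 3.1** (Saving from probes). *Fix $\theta$ and a set of probes at least $h$ rounds apart, with at most $N$ probes per sensor. Suppose each estimate is unbiased given the earlier ones. Let $T=(T^s)_s$ collect the final sums. Then*

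$$\mathbb E J_e\le F_e(\theta)-\frac{\mathbb E|T|^2}{4\beta N}+S\beta(1+\ln N).$$

**Phase 2: Gradient estimation.** Let $L=hSN$. Draw an offset $o$ uniformly modulo $hS$, and probe sensor $s$ at the interior rounds $\tau\equiv o+sh\pmod{hS}$.

Formula (1) involves the *past* of sensor $s$ and the *future* of the output, so one spare sensor can measure both. It reads $s$ during $[\tau-H,\tau]$. During $[\tau+1,\tau+H]$ it reads a fresh random sensor $s'$, drawn with probability $p_{s'}\propto\|Y^{(s')}\|$.

We obtain $\tilde g_\tau$ by substituting $Y^{(s')}y_{\tau+i}^{\mathrm{nat},(s')}/p_{s'}$ for $z^{\mathrm{nat}}_{\tau+i}$ in (1). For costs (Q), expression (1) is affine in these outputs and does not involve $z_\tau$, so $\tilde g_\tau$ is unbiased. Each pair $(\tau,s)$ is probed with probability $1/(hS)$. Hence $\hat g=hS\,T$ satisfies

$$\mathbb E[\hat g\mid\theta]=\nabla F_e(\theta),\qquad|\hat g|\le\beta L\sqrt S.\tag{3}$$

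**Phase 3: Policy update.** Let $\phi(\theta)=(1,\theta)$ and $\mathcal P=\mathrm{conv}\{\phi(\theta)\phi(\theta)^\top:\theta\in\Theta\}$. The policy $\theta$ is drawn from a distribution on $\Theta$ with positive definite moment matrix $P_e\in\mathcal P$. Let $\mu$ and $\Sigma\succ0$ be its mean and covariance.

Let $\hat Q$ be the unique solution of the Lyapunov equation

$$\hat Q\Sigma+\Sigma\hat Q=\hat g(\theta-\mu)^\top+(\theta-\mu)\hat g^\top.\tag{4}$$

Define the symmetric matrix $E_e$ by the following identity in $\theta'$:

$$\phi(\theta')^\top E_e\,\phi(\theta')=\hat g^\top(\theta'-\mu)+\tfrac12(\theta'-\mu)^\top\hat Q(\theta'-\mu).\tag{5}$$

**Lemma 3.2** (Loss estimator). *Given the past, the expectation of (5) is $F_e(\theta')-F_e(\mu)$. Moreover, $\mathrm{tr}(P_eE_eP_eE_e)\le2|\hat g|^2$ always holds.*

> **Algorithm 1.** Set $L=hS\lceil\sqrt{n/S^3}\rceil$ and $\eta=1/(8\beta hSL)$. In each epoch $e$:
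> 1. Compute $P_e=\arg\min_{P\in\mathcal P}\ \eta\sum_{i<e}\mathrm{tr}(E_iP)-\log\det P$.
> 2. Draw $\theta_e\in\Theta$ with moment matrix $P_e$.
> 3. Run $\theta_e$ with the probes of Phase 2 and the corrections (2).
> 4. Form $E_e$ from (4) and (5).

Step 1 is a determinant-maximization program with $\binom Sk$ semidefinite blocks, so it has polynomial size for fixed $k$. Lemma A.3 gives this representation and an explicit sampler for Step 2.

## 4 Main Results and Proof Sketch

**Regime 1: Quadratic costs.**

**Theorem 4.1.** *Under Assumption 1, with costs (Q) in the blind model, Algorithm 1 reads at most $k+1$ sensors per round and satisfies $\mathbb E[\mathrm{Regret}]=\tilde O(S^{3/2}\sqrt n)$.*

When the stacked matrix of the $C^{(s)}$ is injective, we may choose $Y$ to be a left inverse of it.

**Corollary 4.2** (State costs). *Suppose in addition that $\sum_sY^{(s)}C^{(s)}=I$. Let $x_1$, the $w_t$ and the costs be fixed in advance. Let the vectors $v_t=(v_t^{(s)})_s$ be independent over time with mean zero and otherwise unknown laws. Then the same bound holds for the regret measured by the costs $c_t(x_t,u_t)$.*

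**Regime 2: Polynomial and general convex costs.**

**Theorem 4.3.** *Under Assumption 1, with costs (P$_q$) in the monitored model, there is an algorithm with $r=q$ and $\mathbb E[\mathrm{Regret}]=\tilde O(S^{8q}\sqrt n)$.*

The remaining upper bounds follow from standard tools.

**Proposition 4.4.** *Under Assumption 1, take any of the three cost classes in the monitored model, or (Q) in the blind model. Expected regret $\tilde O(S^kn^{2/3})$ is achievable with $r=0$, and $\tilde O(S^k\sqrt n)$ with $r=k$.*

**Regime 3: Too few spare sensors.**

**Theorem 4.5.** *Let $0\le r<k$ and $S\ge2k+1$. Suppose that either*

*(i) $q>r$ and $k\ge2r+1$, or*

*(ii) $2q>(r+1)^2$.*

*Then there are a system with noiseless sensors and a fixed cost in (P$_q$), with $d,\kappa,\rho$ depending only on $k$ and $q$, for which the following holds. Every algorithm in the monitored model has, on some disturbance sequence,*

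$$\mathbb E[\mathrm{Regret}]=\Omega\big((n/\log n)^{2/3}\big).$$

*The same bound holds for a fixed cost in (L) whenever $r<k$. For $r=0$ it holds for the cost $|z|^2+|u|^2$, where $z$ is a block of the state.*

Each cost class also forces $\Omega(\sqrt n)$ regret for every $r$. Take a sensor with constant output $1$ and costs $\pm u$ with independent fair signs. The algorithm pays zero in expectation, while the better of the policies $u\equiv\pm1$ pays $-\Omega(\sqrt n)$. Together these results give Theorem 1.1.

### 4.1 Proof sketch for quadratic costs

Up to an error $\tilde O(L+n/L)$, the regret is

$$\sum_e\big(J_e-F_e(\theta_e)\big)+\sum_e\big(F_e(\theta_e)-F_e(\theta^*)\big).$$

**Bounding the execution term.** By Lemma 3.1, the first sum has expectation at most

$$\tilde O(Sn/L)-\sum_e\frac{\mathbb E|\hat g_e|^2}{4\beta hSL}.$$

**Bounding the learning term.** By Lemma 3.2 and the analysis of follow-the-regularized-leader, the second sum has expectation at most

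$$\tilde O(D/\eta)+2\eta\sum_e\mathbb E|\hat g_e|^2.$$

Our choice of $\eta$ makes the gradient terms cancel. What remains is $\tilde O(S^2L+Sn/L)$, which is $\tilde O(S^{3/2}\sqrt n)$. Complete proofs are in the appendix.

## Conclusion and Future Work

For quadratic costs, one spare sensor is necessary and sufficient to learn the best $k$-sensor controller at the $\sqrt n$ rate. For general convex costs the sensing budget must double.

For polynomial costs, our results leave open the range $k/2\le r<\min(k,q)$ with $2q\le(r+1)^2$. We do not claim that our powers of $S$ are optimal, or that the algorithms behind Theorem 4.3 and Proposition 4.4 are efficient. Unknown and unstable systems also remain to be studied.

## References

[ABHKS19] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. "Online control with adversarial disturbances". ICML 2019.

[AHR08] J. Abernethy, E. Hazan, A. Rakhlin. "Competing in the dark: An efficient algorithm for bandit linear optimization". COLT 2008.

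[CCCEFK26] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren. "The price of partial information with switching costs: A complete characterization for feedback graphs". arXiv:2606.03851.

[CLLXZ26] X. Cao, J. Li, L. Liang, M. Xu, X. Zhang. "New lower bound and upper bounds on the regret for online sparse linear regression". arXiv:2610.11551.

[CZJ23] D. Cheng, X. Zhou, B. Ji. "Understanding the role of feedback in online learning with switching costs". ICML 2023.

[DDKP14] O. Dekel, J. Ding, T. Koren, Y. Peres. "Bandits with switching costs: $T^{2/3}$ regret". STOC 2014.

[FKK16] D. Foster, S. Kale, H. Karloff. "Online sparse linear regression". COLT 2016.

[FM26] M. Faw, S. T. Maguluri. "Online control with multiple sensors". NeurIPS 2026.

[GVW10] S. Geulen, B. Vöcking, M. Winkler. "Regret minimization for online buffering problems using the weighted majority algorithm". COLT 2010.

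[KN19] W. Kotłowski, G. Neu. "Bandit principal component analysis". COLT 2019.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[NN94] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[SB23] E. M. Saad, G. Blanchard. "Constant regret for sequence prediction with limited advice". ALT 2023.

[SSH20] M. Simchowitz, K. Singh, E. Hazan. "Improper learning for non-stochastic control". COLT 2020.

[TCPJ20] V. Tzoumas, L. Carlone, G. Pappas, A. Jadbabaie. "LQG control and sensing co-design". IEEE Transactions on Automatic Control, 2020.

[Xu26] Y. Xu. "Online control via counterfactual tracking". arXiv:2607.13029.

[YZCDH26] L. Ye, A. Zhang, M. Chi, B. Du, J. Hu. "Online learning of Kalman filtering: From output to state estimation". arXiv:2603.27159.

## A Auxiliary Results

**Lemma A.1** (Truncation). *If the algorithm's inputs are $\tilde O(1)$ and vanish outside the interiors, then*

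$$\mathrm{Regret}\le\sum_eJ_e-\min_{\theta\in\Theta}\sum_eF_e(\theta)+\tilde O(L+n/L).$$

*Proof.* By Assumption 1, all signals of the algorithm and of the benchmark lie in a ball of radius $\tilde O(1)$. On that ball the costs and their Lipschitz constants are $\tilde O(1)$.

Since $\rho^H\le1/n$, truncating $(G_i)$ and $(M_j^{(s)})$ changes each cost by $\tilde O(1/n)$. Setting the benchmark's input to zero outside the interiors changes $O(H)$ costs per epoch. The leftover rounds contribute $\tilde O(L)$. ∎

The next lemma is standard; see [AHR08].

**Lemma A.2** (Follow-the-regularized-leader). *Let $\mathcal R$ be a nondegenerate self-concordant function, and let $\mathcal K$ be a compact convex set meeting its domain. For linear functions $f_e$, let $X_e$ minimize $\mathcal R+\eta\sum_{i<e}f_i$ over $\mathcal K$. Let $a_e$ be the dual norm of $f_e$ with respect to $\nabla^2\mathcal R(X_e)$. If $\eta a_e\le1/2$ for all $e$, then for every $X\in\mathcal K$,*

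$$\sum_e\big(f_e(X_e)-f_e(X)\big)\le\frac{\mathcal R(X)-\mathcal R(X_1)}\eta+\eta\sum_ea_e^2.$$

*Proof.* Write $\mathcal G_e$ for the objective minimized by $X_e$. Optimality and [Nes04, Theorem 4.1.7] give $\mathcal G_e(X)\ge\mathcal G_e(X_e)+t-\ln(1+t)$ on $\mathcal K$, where $t$ is the local norm of $X-X_e$.

For $0\le b\le1/2$ we have $\sup_{t\ge0}\,(bt-t+\ln(1+t))=-b-\ln(1-b)\le b^2$. Hence

$$\min\mathcal G_{e+1}\ge\min\mathcal G_e+\eta f_e(X_e)-\eta^2a_e^2.$$

Sum over $e$, and bound the last minimum by the value at $X$. ∎

**Lemma A.3** (Moment matrices). *The set $\mathcal P$ consists of the sums $\sum_{|K|=k}P_K$ in which:*

- *$P_K\succeq0$ is supported on coordinate $0$ and the blocks in $K$;*
- *$\mathrm{tr}\,P_K\le2(P_K)_{00}$;*
- *$\sum_K(P_K)_{00}=1$.*

*Proof.* Every element of $\mathcal P$ has this form. Conversely, choose $K$ with probability $(P_K)_{00}$. The normalized matrix $P_K$ specifies a mean $\mu$ and a covariance $\sum_i\lambda_iv_iv_i^\top$, with unit vectors $v_i$ and $\sum_i\lambda_i\le1-|\mu|^2$.

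If $|\mu|=1$, output $\mu$. Otherwise, consider the chord of the unit ball through $\mu$ in direction $v_i$. The distribution on its endpoints with mean $\mu$ has variance $1-|\mu|^2$. Use it with probability $\lambda_i/(1-|\mu|^2)$, and output $\mu$ with the remaining probability. This gives the required moments. ∎

## B Probing and Estimation: Deferred Proofs

### B.1 Proof of Lemma 3.1

We have $|\xi_\tau|\le1/2$. Probes are more than $H$ rounds apart, so no term of $J_e$ is affected by two corrections. Thus

$$J_e\le F_e(\theta)+\sum_{(\tau,s)}\big(\langle g_\tau^s,\xi_\tau\rangle+\beta|\xi_\tau|^2\big).$$

Since $\xi_\tau$ depends only on earlier estimates, we may replace $g^s_\tau$ by $\tilde g_\tau$ in expectation. At the $j$-th probe of a given sensor, $\tilde g_\tau=T_j-T_{j-1}$, and therefore

$$4\beta\big(\langle\tilde g_\tau,\xi_\tau\rangle+\beta|\xi_\tau|^2\big)=-\frac{|T_j|^2}j+\Big(\frac1j+\frac1{j^2}\Big)|T_{j-1}|^2+\frac{|\tilde g_\tau|^2}j.$$

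Now $T_0=0$, and $1/j+1/j^2\le1/(j-1)$ for $j\ge2$. The right side therefore sums to at most $-|T^s|^2/N+\beta^2(1+\ln N)$. Summing over sensors proves the lemma. ∎

### B.2 Proof of Lemma 3.2

Write $\delta=\theta-\mu$. Since $F_e$ is quadratic, $\nabla F_e(\theta)=b+Q\delta$ with $Q$ symmetric. By (3), $\mathbb E\hat g=b$ and $\mathbb E[\hat g\delta^\top]=Q\Sigma$.

Taking expectations in (4) and using uniqueness gives $\mathbb E\hat Q=Q$. This proves the first claim.

The trace in the second claim is unchanged by passing from coordinates $(1,\theta')$ to $(1,\theta'-\mu)$. In the new coordinates,

$$P_e=\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix},\qquad E_e=\frac12\begin{pmatrix}0&\hat g^\top\\\hat g&\hat Q\end{pmatrix}.$$

Work in an eigenbasis of $\Sigma$, whose eigenvalues satisfy $\lambda_i\le1$. Then $\hat Q_{ij}=(\hat g_i\delta_j+\delta_i\hat g_j)/(\lambda_i+\lambda_j)$. Using $\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2/4$ and $|\delta|\le2$,

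$$\mathrm{tr}(P_eE_eP_eE_e)=\frac12\hat g^\top\Sigma\hat g+\frac14\sum_{i,j}\lambda_i\lambda_j\hat Q_{ij}^2\le\frac12|\hat g|^2+\frac14|\hat g|^2|\delta|^2\le2|\hat g|^2.\qquad∎$$

## C Regret Bounds: Deferred Proofs

Let $\theta^*$ minimize $\sum_eF_e$ over $\Theta$. It is deterministic, because the adversary is oblivious.

### C.1 Proof of Theorem 4.1

The probe windows are disjoint, so one spare sensor suffices. If $n<S^3$, the trivial bound $\tilde O(n)$ proves the theorem. Assume $n\ge S^3$.

Apply Lemma A.2 with $\mathcal R=-\log\det$ and $\mathcal K=\mathcal P$. By Lemma 3.2, $a_e^2=\mathrm{tr}(P_eE_eP_eE_e)\le2|\hat g_e|^2$. By (3), $\eta a_e\le1/2$.

On $\mathcal P$ we have $\det P=\det\Sigma\le1$, so $\mathcal R\ge0$. The uniform distribution on the signed coordinate vectors shows that $P_0=\mathrm{diag}(1,I/D)\in\mathcal P$. Take the comparator

$$(1-1/n)\,\phi(\theta^*)\phi(\theta^*)^\top+P_0/n.$$

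Its regularizer is at most $(D+1)\ln(nD)$, and its total loss is within $\tilde O(1)$ of that of $\theta^*$. Unbiasedness gives

$$\mathbb E\sum_e\big(F_e(\theta_e)-F_e(\theta^*)\big)\le\tilde O(S^2L)+\sum_e\frac{\mathbb E|\hat g_e|^2}{4\beta hSL}.$$

Next apply Lemma 3.1 conditionally on $\theta_e$ and the offset, with $N=L/(hS)$ and $T=\hat g_e/(hS)$. This gives

$$\mathbb E\big[J_e-F_e(\theta_e)\big]\le-\frac{\mathbb E|\hat g_e|^2}{4\beta hSL}+\tilde O(S).$$

Adding these bounds and using Lemma A.1 yields $\tilde O(S^2L+Sn/L)=\tilde O(S^{3/2}\sqrt n)$. ∎

### C.2 Proof of Corollary 4.2

Theorem 4.1 applies conditionally on the sensor noise. Under every policy, $z_t=x_t+\tilde v_t$ with $\tilde v_t=\sum_sY^{(s)}v_t^{(s)}$. So $c_t(z_t,u_t)-c_t(x_t,u_t)$ equals $2\tilde v_t^\top Q_tx_t$ plus a term common to all policies. The state-cost regret is therefore at most

$$\mathrm{Regret}-2\sum_t\tilde v_t^\top Q_tx_t+2\sup_{\pi\in\Pi_k}\sum_t\tilde v_t^\top Q_tx_t^\pi.$$

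The middle sum has mean zero, because $x_t$ is independent of $v_t$.

The last sum is affine in the policy's matrices, so it equals $N_0+\sum_{s,j}\langle M_j^{(s)},N_j^s\rangle$. Since $x_t^\pi$ involves only readings before round $t$, each of $N_0$ and $N_j^s$ is a sum of martingale differences of size $\tilde O(1)$. Hence $\mathbb EN_0=0$ and

$$\mathbb E\max_s|N_j^s|\le\Big(\sum_s\mathbb E|N_j^s|^2\Big)^{1/2}=\tilde O(\sqrt{Sn}).$$

As $\sum_s|M_j^{(s)}|\le k\sqrt d\,\kappa\rho^j$, the expected supremum is $\tilde O(\sqrt{Sn})$. ∎

### C.3 Proof of Theorem 4.3

With $q$ spare sensors we can measure the first $q$ derivatives of $F_e$ at the policy being run. The next lemma shows that these derivatives, taken at two policies, determine the difference of their costs.

**Lemma C.1.** *Let $F$ be a convex polynomial of degree at most $2q$. Put $\gamma_j=\binom qj\big/\big(j!\binom{2q}j\big)$ and*

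$$\Phi(\theta,\theta')=-\sum_{j=1}^q\gamma_j\,\mathrm D^jF(\theta)[\theta'-\theta,\dots,\theta'-\theta].$$

*Then for $\theta,\theta'$ in the unit ball,*

$$F(\theta)-F(\theta')=\Phi(\theta,\theta')-\Phi(\theta',\theta),\qquad \Phi(\theta,\theta')^2\le C_q\big(|\nabla F(\theta)|^2+|\nabla F(\theta')|^2\big).$$

*Proof.* Expand $f(t)=F(\theta+t(\theta'-\theta))$ in the Bernstein basis of degree $2q$. Its middle coefficient is

$$\sum_{j=0}^q\gamma_jf^{(j)}(0)=F(\theta)-\Phi(\theta,\theta').$$

This coefficient is unchanged by $t\mapsto1-t$, which proves the identity.

By convexity, $f'$ is monotone. So on $[0,1]$ we have $|f'|\le2\max(|\nabla F(\theta)|,|\nabla F(\theta')|)$. Finally, $\Phi$ is a fixed linear functional of $f'$, which lies in a space of dimension $2q$. It is therefore bounded by a constant times $\sup_{[0,1]}|f'|$. ∎

**Measuring $\Phi$.** Fix an epoch and its policy $\theta$. Make each integer a *candidate* independently with probability $1/h$, using fresh draws for each epoch. *Mark* a round $t$ of the epoch if it is the only candidate in $(t-h,t+h)$.

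Marks are at least $h$ rounds apart. Each round is marked with probability $\varpi=h^{-1}(1-1/h)^{2h-2}\ge1/(8h)$. Marking events at distance at least $2h$ are independent.

For each mark $t$, draw independent uniform sensors $s_1,\dots,s_q$, and read them in the rounds of $[t-2H,t]$ that lie in the epoch. These readings determine the maps $Z_t^{s_i}$ in the decomposition

$$\big(z_t[\bar u(\theta)],\bar u_t(\theta)\big)=(z_t^{\mathrm{nat}},0)+\sum_sZ_t^s\theta^s.$$

In the monitored model the left side is known as well. For $\delta=\theta'-\theta$, define

$$\hat\Phi(\theta,\theta')=-\frac1\varpi\sum_{t\text{ marked}}\sum_{j=1}^q\gamma_jS^j\,\mathrm D^jc_t\big[Z_t^{s_1}\delta^{s_1},\dots,Z_t^{s_j}\delta^{s_j}\big],$$

with derivatives taken along the nominal trajectory.

By multilinearity, $\hat\Phi$ is unbiased for the function $\Phi$ associated with $F_e$. It is a sum of $L$ terms of size $\tilde O(S^q)$, and terms at distance at least $2h$ are independent. With Lemma C.1, this gives

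$$|\hat\Phi|=\tilde O(S^qL),\qquad\mathbb E\,\hat\Phi(\theta,\theta')^2\le C_q\big(|\nabla F_e(\theta)|^2+|\nabla F_e(\theta')|^2\big)+\tilde O(S^{2q}L).\tag{6}$$

At each interior mark $t$, we also treat $(t,s_1)$ as a probe and apply (2). Here $\tilde g_t=g_t^{s_1}$ is computed exactly. Then $\mathbb E[T\mid\theta]=(\varpi/S)\nabla F_e(\theta)$. Lemma 3.1 with $N=L$ and Jensen's inequality give

$$\mathbb E[J_e\mid\theta]\le F_e(\theta)-\frac{\varpi^2|\nabla F_e(\theta)|^2}{4\beta S^2L}+\tilde O(S).\tag{7}$$

**Choosing the policy.** Let $\Psi(\theta)$ list the monomials of degree at most $2q$. View $\mathcal K=\mathrm{conv}\,\Psi(\Theta)$ inside its affine hull, of dimension $m=\tilde O(S^{2q})$. Each $F_e$ is an affine function of $\Psi$.

By [NN94], $\mathcal K$ has a self-concordant barrier $\mathcal R$ with parameter $O(m)$. We use two standard properties of such a barrier:

- the closed unit ball of the local norm at any interior point lies in $\mathcal K$;
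- if $X_1$ minimizes $\mathcal R$, then $\mathcal R((1-\frac1n)X+\frac1nX_1)-\mathcal R(X_1)=O(m\ln n)$ for all $X\in\mathcal K$.

Run the update of Lemma A.2. At $X_e$, take a basis $b_1,\dots,b_m$ that is orthonormal for the local norm. Choose distributions $p_{\pm i}$ on $\Theta$ under which $\Psi$ has mean $X_e\pm b_i$, and let $p$ be their average. Draw an index $a$ uniformly from $\{\pm1,\dots,\pm m\}$, then draw $\theta_e\sim p_a$.

A distribution in an argument of $F_e$, $\Phi$ or $\hat\Phi$ will denote averaging over that argument. For each signed index $i$, set

$$\hat F_i=2m\,\mathbf 1\{a=i\}\,\hat\Phi(\theta_e,p)-\hat\Phi(\theta_e,p_i).$$

By Lemma C.1,

$$\mathbb E\hat F_i=\Phi(p_i,p)-\Phi(p,p_i)=F_e(p_i)-F_e(p).$$

So the linear function defined by $f_e(b_i)=(\hat F_i-\hat F_{-i})/2$ is unbiased for the linear part of $F_e$ on $\mathcal K$. By Jensen's inequality, its dual local norm satisfies

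$$a_e^2\le\tfrac12\sum_i\hat F_i^2\le6m^2\,\mathbb E_{\theta'\sim p}\,\hat\Phi(\theta_e,\theta')^2.$$

Both $\theta_e$ and $\theta'$ have law $p$. Thus (6) gives $a_e=\tilde O(mS^qL)$ and

$$\mathbb Ea_e^2\le12m^2C_q\,\mathbb E|\nabla F_e(\theta_e)|^2+\tilde O(m^2S^{2q}L).$$

Take $1/\eta=\Lambda m^2S^{2q}L$ with a sufficiently large $\Lambda=\tilde O(1)$. Then $\eta a_e\le1/2$, and the gradient term in $\eta\,\mathbb Ea_e^2$ is at most the saving in (7). Lemmas A.1 and A.2 now give

$$\mathbb E[\mathrm{Regret}]=\tilde O(m/\eta+Sn/L)=\tilde O(S^{8q}L+Sn/L).$$

Choose $L=\lceil\sqrt n\rceil$. ∎

### C.4 Proof of Proposition 4.4

Take a $1/n$-net of $\Theta$. Its log-cardinality is $\tilde O(1)$. Assign to each net point a $k$-set containing its support. Let $\ell_t(\theta)$ be the truncated cost in round $t$ of running $\theta$ in every round, minus the corresponding cost for $\theta=0$.

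Mark rounds of $[n]$ as in Appendix C.3, and keep each mark independently with probability $\gamma$. At a kept mark $t$, read a uniform $k$-set during $[t-2H,t]$. This reveals $\ell_t(\theta)$ for all net points assigned to that set. Importance weighting gives unbiased estimates $\hat\ell_t$ of size $\tilde O(S^k/\gamma)$, which vanish outside the kept marks.

For (Q) in the blind model, toss a fair coin to select either the input part or the output part of $\ell_t$, and double its estimate. The input part needs only the $k$-set. The output part is affine in $z_t^{\mathrm{nat}}$ and needs the $k$-set only through round $t-1$. So round $t$ is free for estimating $z_t^{\mathrm{nat}}$ as in Phase 2.

Feed the estimates at kept marks to the algorithm of [GVW10], with the doubling trick. On any fixed sequence of $n'$ losses in $[-1,1]$, its expected regret and its expected number of switches are $\tilde O(\sqrt{n'})$. Our estimates do not depend on its random choices, and $\mathbb En'\le\gamma n$.

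Run its current choice $\theta_t$, applying zero input whenever a needed reading is missing. If $r=0$, exploratory readings displace those of $\theta_t$. Each switch and each displacement costs $\tilde O(1)$.

The policy $\theta_{t-2h}$ is independent of $\hat\ell_t$, so $\mathbb E\hat\ell_t(\theta_{t-2h})=\mathbb E\ell_t(\theta_{t-2h})$. Replacing $\theta_{t-2h}$ by $\theta_t$ on both sides costs $\tilde O(S^k/\gamma)$ per switch. Therefore

$$\mathbb E[\mathrm{Regret}]=\tilde O\big(S^k\sqrt{n/\gamma}+\gamma n\,\mathbf 1\{r=0\}\big).$$

Take $\gamma=1$ for $r=k$, and $\gamma=n^{-1/3}$ for $r=0$. ∎

## D Lower Bound: Proof of Theorem 4.5

We build two groups of sensors, $\mathcal A=\{1,\dots,k\}$ and $\mathcal B=\{k+1,\dots,2k\}$, and a two-dimensional input. The first input coordinate makes changing groups expensive. The second hides which group is better from any learner that does not change groups.

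Constants in this appendix depend only on $k$ and $q$. Let $\psi(x)=(x^{2q}+x^2)/2$. This function is even and nonnegative, and $\psi''\ge1$.

### D.1 A family of distributions

Consider points $(a,b,\zeta)\in\mathbb Z^{\mathcal A}\times\mathbb Z^{\mathcal B}\times\mathbb Z$. Write $\bar a$ and $\bar b$ for the coordinate sums of $a$ and $b$. Write $(a,b)_I$ for the coordinates in a set $I\subseteq\mathcal A\cup\mathcal B$.

**Lemma D.1.** *There are constants $c_0,C>0$ and a finite set of points with the following property. For each $\varepsilon\in(0,c_0]$ there are a number $\ell$ and probability laws $P_{\alpha,\alpha'}$ on this set, indexed by $|\alpha|,|\alpha'|\le c_0$ with $|\alpha-\alpha'|\le\varepsilon$, such that for every $I$ with $|I|\le k+r$:*

*(a) The law of $((a,b)_I,\zeta)$ does not depend on $\alpha'$ if $I\supseteq\mathcal A$. It does not depend on $\alpha$ if $I\supseteq\mathcal B$.*

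*(b) For any two values of $\alpha'$ and the same $\alpha$, these laws have KL divergence at most $C\varepsilon^2$.*

*(c) $\mathbb E\psi(\bar a-\zeta)=\ell+\alpha$ and $\mathbb E\psi(\bar b-\zeta)=\ell+\alpha'$.*

*(d) Every function $u$ of $(a,b)_I$ satisfies $\mathbb E\psi(u-\zeta)\ge\ell+\alpha-C\varepsilon$. The right side may be replaced by $\ell+\alpha-C\varepsilon^2$ if $I\supseteq\mathcal A$, and by $\ell+\alpha'-C\varepsilon^2$ if $I\supseteq\mathcal B$.*

*Proof.* Identify finitely supported signed measures with Laurent polynomials. The unit mass at $(a,b,\zeta)$ corresponds to $\prod_{i\in\mathcal A}X_i^{a_i}\prod_{j\in\mathcal B}X_j^{b_j}\,Z^\zeta$.

**Step 1: A perturbation that changes the cost but not the best input.** Choose a bipartite multigraph between $\mathcal A$ and $\mathcal B$ with $2q-1$ edges, such that every vertex cover has more than $r$ vertices on at least one side. In case (i), use a matching of size $2r+1$. In case (ii), use $K_{r+1,r+1}$. Repeat edges as needed. Set

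$$\Delta=\prod_{\text{edges }(i,j)}(X_iX_j-1),\qquad\Delta'=\Delta\cdot(Z^{-1}-1).$$

Both measures are supported on the hyperplane $\bar a=\bar b$. We call $\bar a-\zeta$ the *residual* of a point.

For a measure $\mu$ on the hyperplane, let $\mu^\sharp$ put mass $\sum_\zeta\mu(a,b,\zeta)\psi'(\bar a-\zeta)$ at the point $(a,b,\bar a)$. Thus $\mu^\sharp$ is supported on points of residual zero. Translation by such a point preserves residuals, so $(\mu\,\lambda^\sharp)^\sharp=\mu^\sharp\lambda^\sharp$. Consequently,

$$\nu=\Delta'\,\Delta^\sharp-\Delta\,(\Delta')^\sharp\qquad\text{satisfies}\qquad\nu^\sharp=0.$$

Integrating a function of the residual against $\Delta$ gives its $(2q-1)$-th forward difference at zero. Integrating against $\Delta'$ gives the $2q$-th difference.

So $\Delta^\sharp$ has total mass $\psi^{(2q)}$, a positive constant, and $(\Delta')^\sharp$ has total mass zero. It follows that $\int\psi(\bar a-\zeta)\,d\nu=(\psi^{(2q)})^2$. Rescale $\nu$ so that this integral equals $1$.

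**Step 2: Splitting the perturbation.** Expand $\Delta$ using

$$X_iX_j-1=(X_i-1)X_j+(X_j-1).$$

Each term selects one endpoint of every edge, and hence a vertex cover. Each term is therefore divisible by $X_i-1$ for $r+1$ distinct indices $i$ in a single group.

Since $\Delta$ divides $\nu$, sorting the terms by that group gives $\nu=\nu_A+\nu_B$. Here $\nu_A$ annihilates every function that depends on at most $r$ coordinates of $a$, however it depends on $b$ and $\zeta$. The measure $\nu_B$ has the same property with $a$ and $b$ exchanged. In particular, both have total mass zero.

**Step 3: Probability laws.** Let $P_1$ be uniform on an integer cube $[-M,M]^{2k+1}$ containing the supports of $\nu_A$ and $\nu_B$. Choose $K$ with $KP_1\ge|\nu_A|$. Let $P_0$ be uniform on the integer points with

$$\bar a=\bar b,\qquad|a_i|,|b_j|\le2kM,\qquad|\bar a-\zeta|\le(2k^2+1)M.$$

Define

$$\begin{aligned}P_{\alpha,\alpha'}&=(1-K\varepsilon)P_0+K\varepsilon P_1+\alpha\nu_A+\alpha'\nu_B\\&=\underbrace{(1-K\varepsilon)P_0+\alpha'\nu}_{\mu_0}+\underbrace{K\varepsilon P_1+(\alpha-\alpha')\nu_A}_{\mu_1}.\end{aligned}$$

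For small $c_0$ we have $\mu_0\ge P_0/2$. The measure $\mu_1$ is nonnegative with mass $K\varepsilon$. So $P_{\alpha,\alpha'}$ is a probability law.

Claim (a) follows from Step 2. Claim (c) follows from Steps 1 and 2, because $P_0$ and $P_1$ are symmetric in $a$ and $b$.

Since $|I|<2k$, some coordinate lies outside $I$. Any point of the cube can be moved into the support of $P_0$ by changing only that coordinate. Hence **every possible value of $((a,b)_I,\zeta)$ has probability at least a positive constant.** Changing $\alpha'$ changes these probabilities by $O(\varepsilon)$, so bounding KL divergence by $\chi^2$ divergence gives (b).

For (d), note that $P_0^\sharp=0$ because $\psi'$ is odd. So $\mu_0^\sharp=0$. By convexity, $u=\bar a$ minimizes $\int\psi(u-\zeta)\,d\mu_0$ among all functions of $(a,b)$. Since $\psi\ge0$ and $\mu_1$ has mass $O(\varepsilon)$, the first bound in (d) follows from (c).

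If $I\supseteq\mathcal A$, then $\delta=u-\bar a$ is a function of $(a,b)_I$, and

$$\psi(u-\zeta)\ge\psi(\bar a-\zeta)+\psi'(\bar a-\zeta)\,\delta+\delta^2/2.$$

Integrate over the points with a given value of $(a,b)_I$. The coefficient of $\delta$ is $O(\varepsilon)$, because only $\mu_1$ contributes to it. The coefficient of $\delta^2$ is at least a positive constant. These two terms therefore total at least $-O(\varepsilon^2)$. Summing over the finitely many values proves the claim. The case $I\supseteq\mathcal B$ is identical. ∎

### D.2 The system

Take $A=0$ and no sensor noise. The state has a block $x^0\in\mathbb R^2$ and a block $x^s\in\mathbb R^3$ for each $s\in\mathcal A\cup\mathcal B$. One sensor reads each block, and any further sensors are silent.

The input enters only $x^0$. The output is $z_t=x_t^0$, and the cost is $c(z,u)=z_1^2+\psi(z_2)$. The disturbances are chosen so that

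$$x^0_{t+1}=u_t-(\sigma_t,\zeta_t),\qquad y_t^{(s)}=x^s_t=\big(m_t^s,\ \ p_t^s+m_{t-1}^s,\ \ (a_t,b_t)_s\big).$$

Decision $u_t$ is thus charged $(u_{t,1}-\sigma_t)^2+\psi(u_{t,2}-\zeta_t)$. We use horizon $n+1$, so that $n$ decisions are charged.

We reveal $(\sigma_t,\zeta_t)$ after round $t$. This makes both the output feedback and the sensor on $x^0$ redundant, so we may assume $I_t\subseteq\mathcal A\cup\mathcal B$.

**First coordinate.** The masks $m_t^s$ (for $t\ge0$) and the targets $\sigma_t$ are independent fair bits. In each round and each group, an independent uniformly random *holder* $s$ has $p_t^s=\sigma_t$. All other sensors have $p_t^s=0$.

**Second coordinate.** Let $\mathrm{par}(t)$ be $t$ with its lowest binary $1$ cleared, and let $w=\lfloor\log_2n\rfloor+1$. Define $W_0=0$ and $W_t=W_{\mathrm{par}(t)}+\mathcal N(0,\varsigma^2)$, with independent increments and $\varsigma^2=c_0^2/(64w)$. By [DDKP14, Lemma 2]:

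- each $W_t$ is a sum of at most $w$ increments;
- each round lies in at most $w$ of the intervals $(\mathrm{par}(t),t]$.

Chebyshev's inequality gives $\Pr(|W_t|>c_0/2)\le1/16$.

Fix a sign $\chi=\pm1$ and $\varepsilon\le c_0/2$. Let $\alpha_t$ and $\alpha'_t$ be the projections of $W_t$ and $W_t+\chi\varepsilon$ onto $[-c_0,c_0]$. Given $W$, draw the triples $(a_t,b_t,\zeta_t)\sim P_{\alpha_t,\alpha_t'}$ independently. All disturbances are bounded and oblivious.

**Benchmark.** Each group defines a policy in $\Pi_k$:

$$u_t=\sum_{s\in\text{group}}\big(y^{(s)}_{t,2}-y^{(s)}_{t-1,1},\ \ y^{(s)}_{t,3}\big).$$

For $t\ge2$, its first coordinate equals $\sigma_t$. Given $W$, its expected cost is $\ell+\alpha_t$ for $\mathcal A$ and $\ell+\alpha'_t$ for $\mathcal B$. We compare with $\mathcal A$ when $\chi=+1$, and with $\mathcal B$ when $\chi=-1$.

### D.3 Changing groups is costly

Call round $t$ *settled* if $I_{t-1}\cap I_t$ contains a whole group, where $I_0=\emptyset$. Let $N$ count the unsettled rounds. Let $N_A$ count the rounds with $I_t\supseteq\mathcal A$, and $N_B$ those with $I_t\supseteq\mathcal B$. Then $N_B\ge n-N_A-N$.

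**Lemma D.2.** *In an unsettled round, the conditional expectation of $(u_{t,1}-\sigma_t)^2$ given the past is at least $c_1=1/(16k^2)$.*

*Proof.* Pick $s\in\mathcal A$ and $s'\in\mathcal B$ outside $I_{t-1}\cap I_t$, and let $V=\{s,s'\}\cap I_t$. For $v\in V$, the mask $m^v_{t-1}$ has not been read, so it is independent of the past. Consider two events:

- $\sigma_t=1$, the holders are $s$ and $s'$, and $m_{t-1}^v=0$ for all $v\in V$;
- $\sigma_t=0$, and $m_{t-1}^v=1$ for all $v\in V$.

Each has probability at least $1/(8k^2)$. The readings in round $t$ have the same conditional law under both. The claim follows from $u^2+(u-1)^2\ge1/2$. ∎

Let $\mathrm{Reg}_\pm$ be the expected regret under $\chi=\pm1$. Lemma D.1(d) controls the excess cost in the second coordinate:

- reading the better group gives excess at least $-C\varepsilon^2$;
- reading the worse group gives at least $\varepsilon\,\mathbf 1\{|W_t|\le c_0/2\}-C\varepsilon^2$;
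- reading neither group in full gives at least $-C\varepsilon$, and such a round is unsettled.

Put $B_n=\varepsilon n/16+C\varepsilon^2n+k^2$, where $k^2$ accounts for the benchmark's first round. If $(C+1)\varepsilon\le c_1/2$, then Lemma D.2 gives

$$\mathrm{Reg}_+\ge\tfrac{c_1}2\,\mathbb E_+N+\varepsilon\,\mathbb E_+[n-N_A]-B_n,\qquad\mathrm{Reg}_-\ge\varepsilon\,\mathbb E_-N_A-B_n.\tag{8}$$

### D.4 Information requires changing groups

Let $\iota_t=\mathbf 1\{I_t\supseteq\mathcal B\}$. Append to the learner's transcript its random seed and the numbers $V_t=W_t+\chi\varepsilon\iota_t$, with $V_0=0$. We apply the chain rule to the KL divergence between the laws of this transcript under $\chi=+1$ and $\chi=-1$.

Given the past, $V_t$ is Gaussian with variance $\varsigma^2$ and mean

$$V_{\mathrm{par}(t)}+\chi\varepsilon\,(\iota_t-\iota_{\mathrm{par}(t)}).$$

It contributes $2\varepsilon^2/\varsigma^2$ if $\iota_t\ne\iota_{\mathrm{par}(t)}$, and zero otherwise. In the first case, $(\mathrm{par}(t),t]$ contains an unsettled round. So there are at most $wN$ such values of $t$.

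Now condition on $V_t$ as well. This fixes $\alpha_t'$ if $I_t\supseteq\mathcal B$, and it fixes $\alpha_t$ otherwise. By Lemma D.1(a), the observation $((a_t,b_t)_{I_t},\zeta_t)$ contributes nothing when a whole group is read. In any other round it contributes at most $C\varepsilon^2$ by Lemma D.1(b), and that round is unsettled.

The variables of the first coordinate have the same conditional law under both signs. Altogether, for some constant $C_1$,

$$\mathrm{KL}\le C_1\varepsilon^2w^2\,\mathbb E_+N.$$

Choose $\varepsilon=\big(c_1/(16C_1w^2n)\big)^{1/3}$. For large $n$, all the conditions on $\varepsilon$ hold and $B_n\le\varepsilon n/8$. There are two cases.

- If $\mathbb E_+N\ge1/(8C_1\varepsilon^2w^2)$, then (8) gives $\mathrm{Reg}_+\ge\varepsilon n-B_n$.
- Otherwise $\mathrm{KL}\le1/8$. Pinsker's inequality gives $|\mathbb E_+N_A-\mathbb E_-N_A|\le n/4$, so (8) gives $\mathrm{Reg}_++\mathrm{Reg}_-\ge\frac34\varepsilon n-2B_n$.

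In both cases one sign has expected regret at least $\varepsilon n/4=\Omega((n/\log n)^{2/3})$. Some fixed disturbance sequence achieves at least this average. This proves the theorem for (P$_q$).

### D.5 Lipschitz and linear-quadratic costs

For (L), take any $q$ satisfying (ii). Projecting each input coordinate onto the interval spanned by its possible targets never increases the cost. After this projection, all errors of the learner and of the two group policies lie in a fixed bounded interval.

Extend both scalar costs linearly outside that interval. The resulting cost is convex and Lipschitz. Projection still never increases it, so the same lower bound holds.

For $r=0$, take $q=1$, so that the cost is $|z|^2$. Write $\omega_t=(\sigma_t,\zeta_t)$, and change the first block to $x^0_{t+1}=u_t-2\omega_t$. Then

$$|u-2\omega|^2+|u|^2=2|u-\omega|^2+2|\omega|^2.$$

Hence the cost $|z|^2+|u|^2$ yields at least twice the regret bounded above, up to an additive constant from the final round. ∎
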